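# The Limits of Selective Aggregation for Low-Rank Adaptation in Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSA-LoRA trains both factors of a low-rank update $BA$ but sends only $A$ to the server. We determine how far any replacement for server averaging can reduce the statistical error, for one $k\times d$ linear layer with squared loss and isotropic Gaussian noise. For clients that run SGD from $B=0$, we prove a finite-sample lower bound. It holds for every target and any number of clients and rounds, even if the server knows the target. For a common rank-$r$ target and small noise, we find the exact minimax constant. In this regime, collaboration gains at most about a factor of two on a square layer, and no server improves on the minimizer of the FedSA-LoRA objective by a fraction greater than $(r+1)/(2k)$. With Adam clients, $2\le k\le d$ and generic targets, a server can instead match the small-noise risk of pooling all data. For Gaussian targets of signal-to-noise ratio $\lambda$, whitened inputs and unlimited clients, this advantage appears at the threshold $\frac r2\log(1+\lambda)=\log k$. Our matching constructions assume full-batch gradients, at least two local steps, Adam moments reset each round, known input covariances and exact arithmetic. The lower bounds need none of these assumptions.

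## 1 Introduction

Low-Rank Adaptation (LoRA) fine-tunes a frozen weight $W_0\in\mathbb R^{k\times d}$ by adding a product $BA$ of rank at most $r$ (Hu et al., 2022). In Federated Learning (FL), one must decide which part of this product to communicate. Guo et al. (2025) argue that $A$ holds what the clients have in common and $B$ holds what distinguishes them. Their method, FedSA-LoRA, therefore gives client $i$ the update

$$B_i\cdot\frac1m\sum_{j=1}^m A_j .$$

They support this design with a least-squares calculation, a convergence analysis and experiments.

However, when clients solve the same task, $B$ is also common to them, and each client might gain from the others' data on it. Keeping $B$ local does not obviously rule this out. Every gradient of $A$ depends on $B$, and every gradient of $B$ depends on the $A$ that the server sent. A server could read one client's $B$ from its uploads and use its broadcasts to move another client's $B$. Counting private parameters therefore does not bound what sharing $A$ can achieve.

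To settle the question, we add noise to the least-squares model of Guo et al. and allow the server to be arbitrary. The answer depends on the symmetry of the local optimizer. SGD hides a rotation of the output space from the server, and each client must estimate that rotation alone. Adam hides only the order and signs of the output coordinates, which can be recovered once the signal is strong enough.

Our contributions, all within this model, are the following.

- **A lower bound for every server.** With SGD clients, a rank-$r$ target costs each client $kr-r(r+1)/2$ degrees of freedom at small noise, whatever the number of clients. Theorem 1 gives a bound at every noise level.
- **A converse.** With full-batch gradient descent or Adam clients (Assumptions 1 and 2), a server can approximate every square-integrable rank-$r$ estimator that respects the optimizer's symmetry (Theorem 2).
- **Exact constants.** These results yield the small-noise minimax risk for every $m$. The gain over local training stays bounded with SGD and equals $m$ with Adam on generic targets (Theorem 3).
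- **A threshold.** For Gaussian targets and whitened inputs, we locate where Adam escapes the barrier and find the limiting shape of the transition (Theorem 4).

## 2 Related Work

### 2.1 Federated Learning and Symmetry

Analyses of shared linear representations charge each task for its own head (Tripuraneni et al., 2021; Collins et al., 2021). There the heads differ, so the other tasks' data do not determine them. Here the targets coincide, and the cost comes from the protocol.

Deriving lower bounds from equivariance is classical (Lehmann and Casella, 1998). Ng (2004), Li et al. (2021) and Abbe and Boix-Adserà (2022) apply it to the inputs of a single learner. Li et al. already distinguish rotations for SGD from permutations for Adam. We apply this idea to each client's outputs and prove a converse for unmodified optimizers. The resulting statistical problem is a form of orbit recovery (Bandeira et al., 2023).

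The location of our threshold is that of Gaussian database alignment (Dai et al., 2019; see also Kunisky and Niles-Weed, 2022), which concerns recovery of a matching. We need the squared estimation error, for which random codes have a similar transition (Merhav et al., 2010). Our converse borrows the ideas of an actively probing server (Fowl et al., 2022) and of reading weights from nonsmooth points (Carlini et al., 2020).

### 2.2 LoRA in Federated Learning

FFA-LoRA freezes $A$ and aggregates $B$ (Sun et al., 2024). FedSA-LoRA builds on an asymmetry between the factors also studied by Zhu et al. (2024). Ban and Ji (2025) find empirically that sharing $B$ can transfer more than sharing $A$. FedRot-LoRA treats the inner $r\times r$ rotation of the factors (Zhang et al., 2026), which differs from our $k\times k$ symmetry.

The closest theoretical work is Xu et al. (2026), who compare the two sharing choices through population projection residuals. Both residuals vanish for a common rank-$r$ target, so they do not detect the cost found here. FedSAIL replaces the upload of $A$ by an input-aware spectral summary (Du et al., 2026). Its uploads and penalty depend on $B$ only through $B^\top B$, so Theorem 1 also covers it when it is trained by SGD from $B=0$. We know of no earlier statistical lower bound for sharing $A$ that holds against all servers.

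## 3 Motivating Example

**Preliminary.** Let $k\ge2$ and $1\le r\le\min(k,d)$. Client $i\in\{1,\dots,m\}$ has fixed inputs $X_i\in\mathbb R^{d\times n}$ with $S_i=X_iX_i^\top/n\succ0$. After subtracting $W_0X_i$, its labels are

$$Y_i=\Delta X_i+\sigma\Gamma_i,$$

where the $\Gamma_i$ are independent standard Gaussian matrices. Its loss is $\frac1{2n}\|Y_i-BAX_i\|_F^2$. Put $C_i=Y_iX_i^\top/n$ and $\varepsilon=\sigma/\sqrt n$. A sufficient statistic is

$$Z_i=C_iS_i^{-1/2}=\Delta S_i^{1/2}+\varepsilon N_i,\qquad N_i\text{ standard Gaussian}.$$

Each client starts with $B=0$. In each of finitely many rounds, it receives a matrix $A$, trains both factors and uploads its new $A$. It then receives a final matrix $A_i$ and outputs $\hat\Delta_i=B_iA_i$.

A *server* is any measurable, possibly randomized rule for choosing messages from past uploads. It may send different messages to different clients. It knows the $S_i$, $\varepsilon$ and the optimizer's hyperparameters. The risks are

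$$R_i=\mathbb E\|(\hat\Delta_i-\Delta)S_i^{1/2}\|_F^2,\qquad R=\frac1m\sum_iR_i .$$

Let $O(k)$ be the orthogonal group and $\mathcal P(k)$ its subgroup of signed permutation matrices. A client is *$G$-equivariant* if, for every $g\in G$, replacing $Y_i$ by $gY_i$ leaves its uploads unchanged and multiplies its output by $g$. Its received messages and random seed are held fixed in this definition. Our lower bounds use only this property, so they also allow messages other than $A$ matrices.

**Lemma 1.**

(a) *A client running minibatch SGD from $B=0$ is $O(k)$-equivariant. This remains true with momentum, weight decay, norm clipping and any LoRA scaling factor. A client running Adam or AdamW from $B=0$ is $\mathcal P(k)$-equivariant.*

(b) *Fix a server, $G$-equivariant clients and $g_1,\dots,g_m\in G$. The law of $(\hat\Delta_i)_i$ when the clients have targets $(g_i\Delta)_i$ equals the law of $(g_i\hat\Delta_i)_i$ when all have target $\Delta$.*

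**Remark 1.** A protocol with SGD clients thus has the same risk on identical tasks as on tasks whose outputs have been rotated independently. This holds even if $\Delta$ is written into the server's code, because the server is held fixed in (b).

All proofs are in the Appendix.

## 4 Our Method

### 4.1 A Lower Bound for Every Server

Define

$$D=r(k+d-r),\qquad D_0=kr-\frac{r(r+1)}2 .$$

These are the dimensions of the manifold of rank-$r$ matrices and of one $O(k)$-orbit in it.

**Theorem 1.** *Let the clients be $O(k)$-equivariant. Let $s_1\ge\dots\ge s_k$ be the singular values of $\Delta S_i^{1/2}$, padded with zeros. For $s_j>0$, put $k_j=\sum_{l\ne j}s_j^2/(s_j^2+s_l^2)$. For every $\Delta$, every $m$ and every server, including one that knows $\Delta$,*

$$R_i\ \ge\ \sum_{j:\,s_j>0}\frac{k_j\varepsilon^2s_j^2}{k_j\varepsilon^2+s_j^2}.$$

*In particular, if $\Delta$ has rank $r$, then $R_i\ge D_0\varepsilon^2/(1+k\varepsilon^2/s_r^2)$.*

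### 4.2 Attainability Analysis

We next show that symmetry is the only obstruction, for two standard kinds of client. Write $\theta$ for the pair of factors and $\nabla_s$ for the full-batch gradient at $\theta_{s-1}$.

**Assumption 1 (gradient descent).** Each round consists of $E\ge2$ steps $\theta_s=\theta_{s-1}-\eta\nabla_s$, with $\eta>0$. We set $G=O(k)$.

**Assumption 2 (Adam or AdamW).** We have $k\le d$. Each round consists of $E\ge2$ entrywise steps

$$\theta_s=\alpha\theta_{s-1}-\eta\,\frac{\sum_{l=1}^s\mu_{sl}\nabla_l}{\big(\sum_{l=1}^s\nu_{sl}\nabla_l^2\big)^{1/2}+\kappa},$$

with the moments reset each round. Here $\eta,\kappa>0$, $\alpha\in(0,1]$ and $\mu_{sl}=(1-\beta_1)\beta_1^{s-l}/(1-\beta_1^s)$. The weights $\nu_{sl}$ are defined likewise from $\beta_2$, and $\beta_1,\beta_2\in(0,1)$. We set $G=\mathcal P(k)$.

A *$G$-rule* is a tuple of Borel maps $F_i(C_1,\dots,C_m)\in\mathbb R^{k\times d}$, with values of rank at most $r$, such that

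$$F_i(g_1C_1,\dots,g_mC_m)=g_iF_i(C_1,\dots,C_m)\qquad\text{for all }g_1,\dots,g_m\in G.$$

Under either assumption, the proof of Lemma 1 shows that every deterministic server produces a $G$-rule. The converse holds up to arbitrarily small error.

**Theorem 2.** *Let Assumption 1 or 2 hold. Let $\mathbb P$ be an absolutely continuous law for $(C_1,\dots,C_m)$ with all moments finite. For every $G$-rule $F\in L^2(\mathbb P)$ and every $\delta>0$, some server achieves*

$$\sum_i\mathbb E_{\mathbb P}\|\hat\Delta_i-F_i\|_F^2<\delta .$$

The server first sends very small probes. The responses determine $C_i^\top C_i$ under gradient descent. Under Adam they almost surely determine the rows of $C_i$ up to order and sign. One further round then sets each $B_i$. This is an existence result: it uses exact arithmetic, and we give no bound on the number of probes.

## 5 In-depth Analyses

### 5.1 Effect of Number of Clients

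**Theorem 3.** *Fix $m,k,d,r$ and the $S_i$. Let $\mathcal K$ be a compact set with nonempty interior in the manifold of rank-$r$ matrices. As $\varepsilon\to0$, the quantity $\varepsilon^{-2}\sup_{\Delta\in\mathcal K}R$ has the following limits. In the last two rows we take the infimum over servers before the limit.*

| Procedure | Limit |
|---|---|
| Each client minimizes its own loss | $D$ |
| Global minimizer of the total loss with shared $A$ and private $B_i$ | $kr+r(d-r)/m$ |
| Best server under Assumption 1 | $D_0+(D-D_0)/m$ |
| Best server under Assumption 2 | $D/m$ |

*The last row assumes that each $\Delta\in\mathcal K$ has nonzero rows that are distinct up to sign. The lower bound in the third row holds for all $O(k)$-equivariant clients. The lower bound in the last row holds even with access to the pooled data.*

The second row is the objective that FedSA-LoRA is designed to minimize. It exceeds the third by exactly $(1-1/m)\,r(r+1)/2$, which is less than a fraction $(r+1)/(2k)$ of its value. For $k=d$, the gain of the third row over the first is below

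$$\frac D{D_0}=2+\frac2{2k-r-1}.$$

The main LoRA experiments of Guo et al. use SGD with $k=d=1024$ and $r=8$. At these dimensions the limits, rounded, are as follows.

| Procedure | $m=3$ | $m=100$ | $m\to\infty$ |
|---|---|---|---|
| Local training | 16320 | 16320 | 16320 |
| Shared-$A$ minimizer | 10901 | 8273 | 8192 |
| Best server, gradient descent | 10877 | 8238 | 8156 |
| Best server, Adam | 5440 | 163 | 0 |

In this regime, no server improves on the shared-$A$ minimizer by even $0.44\%$ while the clients run SGD.

### 5.2 Effect of LoRA Rank

Theorem 3 sends the noise to zero at fixed width. To see how much signal Adam needs, let $S_i=I$ and draw

$$\Delta=\varepsilon\sqrt\lambda\;\Xi V^\top,\qquad\lambda>0.$$

Here $\Xi\in\mathbb R^{k\times r}$ is standard Gaussian. The matrix $V\in\mathbb R^{d\times r}$ has orthonormal columns and any law independent of $\Xi$. Define

$$R_0=kr\varepsilon^2\frac\lambda{1+\lambda},\qquad t=\frac{\log k-\frac r2\log(1+\lambda)}{\sqrt r}.$$

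Thus $R_0$ is the Bayes risk of a lone client who is handed the correct factor $A=V^\top$.

**Theorem 4.** *In this model, let $k\ge r+2$. There is a number $\phi=\phi(k,r,\lambda)\in[0,1]$ with the following properties.*

(a) *For every $m$ and every server, even one that knows $\Delta$, we have $\mathbb ER\ge(1-\frac{r+1}k)R_0$ with $O(k)$-equivariant clients, and $\mathbb ER\ge\phi R_0$ with $\mathcal P(k)$-equivariant clients.*

(b) *Under Assumption 2, the infimum of $\mathbb ER$ over $m$ and over servers that know only the law of $\Delta$ equals $\phi R_0$.*

(c) *We have $1-7e^{-t/4}\le\phi\le11e^{t/8}$.*

(d) *If $\lambda$ is fixed, $r\to\infty$ and $t\to t_0\in\mathbb R$, then $\phi\to\Phi\big(t_0\sqrt{1+1/\lambda}\big)$, where $\Phi$ is the standard normal distribution function.*

The transition is at $1+\lambda=k^{2/r}$. As $t\to+\infty$, unlimited collaboration is worth no more to first order than knowing the correct $A$, even with Adam. As $t\to-\infty$, Adam allows almost all the remaining error to be removed.

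## 6 Conclusion

In noisy least squares, the value of sharing only $A$ is set by the symmetry of the local optimizer. With SGD and $r\ll k$, the FedSA-LoRA objective already obtains nearly everything that a server can offer at small noise. A gain proportional to $m$ requires breaking the rotation symmetry, for example by communicating $B$. Adam breaks it enough in principle, although we do not claim that plain averaging exploits this. Deep networks and cross-entropy losses generally lack the exact symmetry, and our theorems do not cover them.

## A Appendix

### A.1 Proof of Lemma 1

(a) On a minibatch $(X,Y)$, the gradients for $B$ and $A$ are proportional to

$$(BAX-Y)X^\top A^\top\qquad\text{and}\qquad B^\top(BAX-Y)X^\top .$$

Replacing $(B,Y)$ by $(gB,gY)$ multiplies the first by $g$ and leaves the second unchanged. The same holds if $BA$ carries a scaling factor. Multiplication by $g$ fixes $B=0$, commutes with linear combinations and preserves norms. The claim for SGD follows by induction on the steps.

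For Adam and a signed permutation $g$, the first moment for $B$ is multiplied by $g$, and the second moment undergoes the underlying permutation. The step for $B$ is therefore multiplied by $g$, and the same induction applies.

(b) Fix all seeds and replace each $Y_i$ by $g_iY_i$. By induction on the rounds, all messages are unchanged, so the outputs become $g_i\hat\Delta_i$. Since $g_i\Gamma_i$ is standard Gaussian, $g_iY_i$ has the law of data with target $g_i\Delta$. ∎

### A.2 Proof of Theorem 1

Assume $R_i<\infty$. Put $\Theta=\Delta S_i^{1/2}$, $\hat\Theta=\hat\Delta_iS_i^{1/2}$ and $M=\mathbb E\hat\Theta$.

Let $\Omega$ be skew-symmetric, and change only client $i$'s target to $e^{h\Omega}\Delta$. By Lemma 1, the mean of $\hat\Theta$ becomes $e^{h\Omega}M$. The Gaussian likelihood ratio is differentiable in $L^2$ at $h=0$, with derivative $\langle N_i,\Omega\Theta\rangle_F/\varepsilon$. Hence

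$$\mathbb E\big[\hat\Theta\,\langle N_i,\Omega\Theta\rangle_F\big]=\varepsilon\,\Omega M. \tag{1}$$

Let $u_1,\dots,u_k$ be an orthonormal basis of left singular vectors of $\Theta$. For $j<l$ with $s_j>0$, set

$$\Omega_{jl}=\frac{u_ju_l^\top-u_lu_j^\top}{\sqrt{s_j^2+s_l^2}} .$$

The vectors $\Theta^\top u_j$ are orthogonal with norms $s_j$, so the matrices $\Omega_{jl}\Theta$ are orthonormal. The variables $\langle N_i,\Omega_{jl}\Theta\rangle_F$ are therefore centered and orthonormal. With $M_j=M^\top u_j$, Bessel's inequality and (1) give

$$\mathbb E\|\hat\Theta-M\|_F^2\ \ge\ \varepsilon^2\sum_{j<l,\ s_j>0}\frac{\|M_j\|^2+\|M_l\|^2}{s_j^2+s_l^2}\ \ge\ \sum_{s_j>0}\frac{k_j\varepsilon^2}{s_j^2}\|M_j\|^2 .$$

Adding the squared bias,

$$R_i\ge\sum_{s_j>0}\Big(\|M_j-\Theta^\top u_j\|^2+\frac{k_j\varepsilon^2}{s_j^2}\|M_j\|^2\Big).$$

The first claim follows from $\min_x(\|x-v\|^2+w\|x\|^2)=\|v\|^2w/(1+w)$. For the second, $k_j\le k$, and in rank $r$ we have $\sum_jk_j=r(k-r)+\binom r2=D_0$. ∎

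### A.3 Proof of Theorem 2

**Step 1: one round near the origin.** Drop the client index and write

$$\theta=\begin{pmatrix}B\\A^\top\end{pmatrix},\qquad H=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix},\qquad K=C^\top C .$$

The gradient is $-H\theta+O(\|\theta\|^3)$. Start a round at $\theta_0=\tau x_0+O(\tau^3)$, where $x_0=\binom0Q$ and $\tau\downarrow0$. All error terms below are for fixed $C$ and are uniform over bounded $Q$.

For Adam, put $\gamma=\eta/\kappa$. Each entry of the square root in the update is a norm of past gradient entries, so it is Lipschitz in them. Expanding the denominator gives, by induction,

$$\theta_s=\tau x_s+\tau^2y_s+O(\tau^3),$$

where $y_0=0$ and

$$x_s=\alpha x_{s-1}+\gamma\sum_{l\le s}\mu_{sl}Hx_{l-1},\qquad y_s=\alpha y_{s-1}+\gamma\sum_{l\le s}\mu_{sl}Hy_{l-1}-\frac\gamma\kappa f_s,$$

$$f_s=\Big(\sum_{l\le s}\mu_{sl}Hx_{l-1}\Big)\odot\Big(\sum_{l\le s}\nu_{sl}(Hx_{l-1})^2\Big)^{1/2}.$$

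The product, squares and root in $f_s$ are entrywise. Gradient descent has the same expansion with $\alpha=1$, $\gamma=\eta$, $\mu_{sl}=\mathbf 1_{s=l}$ and $f_s=0$.

By induction, $x_s=\pi_s(H)x_0$, where $\pi_s$ has degree $s$ and all its coefficients are positive. Writing $\pi_s(h)=p_s(h^2)+hq_s(h^2)$ gives

$$x_s=\begin{pmatrix}Cq_s(K)Q\\p_s(K)Q\end{pmatrix},\qquad Hx_s=\begin{pmatrix}Cp_s(K)Q\\Kq_s(K)Q\end{pmatrix}. \tag{2}$$

Since $E\ge2$, the polynomial $p_E$ is strictly increasing on $[0,\infty)$. Also $q_E(K)\succ0$.

The recursions act column by column. For $Q=(a,0,\dots,0)$, the first row of the upload, written as a column, is

$$\tau L_C(a)+\tau^2\Psi_C(a)+O(\tau^3),\qquad L_C(a)=p_E(K)a, \tag{3}$$

where $\Psi_C(a)$ is the lower block of the first column of $y_E$. Both functions are continuous in $(C,a)$.

**Step 2: the responses determine the orbit.** The function $L_C$ determines $K$, and hence the $O(k)$-orbit of $C$. This suffices under Assumption 1.

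Under Assumption 2, call $C$ *generic* if it has rank $k$ and neither $C$ nor $CC^\top$ has a zero entry. This is an invariant open set of full measure. Let $c_1,\dots,c_k$ be the rows of a generic $C$. Since $Kv=\sum_j\langle c_j,v\rangle c_j$ and $k\ge2$, neither $Kc_j$ nor any column of $K$ is a multiple of $c_j$.

We claim that $(L_C,\Psi_C)$ determines a generic $C$ up to $\mathcal P(k)$. Solving the recursion gives

$$y_E=-\frac\gamma\kappa\sum_{s=1}^E\chi_s(H)f_s,$$

where $\chi_s$ has degree $E-s$ and positive coefficients. Write its odd part as $h\,o_s(h^2)$. The lower block of $\chi_s(H)\binom{e_j}0$ is $o_s(K)c_j$. Moreover $o_s(K)\succeq0$ and $o_1(K)\succ0$.

We have $p_0=1$, $p_1=\alpha$, $q_0=0$ and $q_1=\gamma$, while $p_2$ has degree one. By (2), the entries of the first column of $f_s$ behave as follows as functions of $a$.

- Lower entry $l$ is zero for $s=1$. For $s\ge2$, it is smooth wherever $(Ka)_l\ne0$.
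- Upper entry $j$ is smooth wherever $\langle c_j,a\rangle\ne0$.
- For $s\le2$, upper entry $j$ equals $w_s\langle c_j,a\rangle|\langle c_j,a\rangle|$, where $w_s>0$ depends only on the hyperparameters.
- For $s\ge3$, upper entry $j$ is also smooth near any point with $\langle c_j,a\rangle=0\ne\langle Kc_j,a\rangle$. There the term containing $p_2$ makes the radicand positive.

Suppose generic matrices $C$ and $C'$ have the same responses, and hence the same $K$. Fix $j$. Choose $a\perp c_j$ that is not orthogonal to $Kc_j$, to any column of $K$, or to any row of $C$ or $C'$ that is not parallel to $c_j$. This excludes only finitely many proper subspaces of $c_j^\perp$. Near $h=0$,

$$\Psi_C(a+hc_j)=(\text{smooth in }h)-\frac\gamma\kappa\|c_j\|^4\,h|h|\,\big(w_1o_1(K)+w_2o_2(K)\big)c_j .$$

The coefficient of $h|h|$ is nonzero, so the second derivative jumps at zero. On the same line, $\Psi_{C'}$ is smooth unless $C'$ has a row $\zeta c_j$. Such a row is unique, and it produces the same jump multiplied by $|\zeta|^3$. Thus $C'$ has a row $\pm c_j$ for every $j$, which proves the claim.

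**Step 3: finitely many responses suffice.** Almost surely $F_i=C_iC_i^\dagger F_i$. Under Assumption 2, this holds because $C_i$ has rank $k$. Under Assumption 1, the reflection $2C_iC_i^\dagger-I$ fixes $C_i$ and therefore fixes $F_i$.

The matrix $q_E(K_i)^{-1}C_i^\dagger F_i$ is $G^m$-invariant and has rank at most $r$. Applying a fixed Borel factorization to it gives invariant functions $Q_i\in\mathbb R^{d\times r}$ and $T_i\in\mathbb R^{r\times d}$ with

$$F_i=C_iq_E(K_i)Q_iT_i . \tag{4}$$

Set $Q_i=T_i=0$ wherever either norm exceeds a constant $b$. For large $b$, this changes $F_i$ by arbitrarily little in $L^2$.

Let $a_1,a_2,\dots$ be dense in $\mathbb R^d$. Let $\Lambda$ list all values $L_{C_i}(a_j)$ and $\Psi_{C_i}(a_j)$. By Step 2, the functions $Q_i,T_i$ are constant on the fibers of $\Lambda$, after restricting to generic matrices for Adam.

For maps between standard Borel spaces, a Borel function that is constant on the fibers of a Borel map is a Borel function of that map (Blackwell, 1956). Thus $Q_i,T_i$ are Borel functions of $\Lambda$. They can therefore be approximated in probability by continuous functions $\tilde Q_i,\tilde T_i$, bounded by $b$, of the responses to finitely many vectors $a_1,\dots,a_M$. Since $C_i$ has all moments, substituting these into (4) approximates $F_i$ arbitrarily well in $L^2$.

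**Step 4: the protocol.** Use $2M+1$ rounds, with scales $\tau_{2M+1}=\tau$ and $\tau_{h-1}=\tau_h^3$. In rounds $h=2j-1$ and $h=2j$, send every client $A=\tau_h(a_j,0,\dots,0)^\top$. By induction, $B=O(\tau_h^3)$ at the start of round $h$, so (3) applies. If $v_h$ is the first uploaded row, then as $\tau\to0$,

$$\frac{v_{2j-1}}{\tau_{2j-1}}\to L_C(a_j),\qquad\frac1{\tau_{2j}}\Big(\frac{v_{2j}}{\tau_{2j}}-\frac{v_{2j-1}}{\tau_{2j-1}}\Big)\to\Psi_C(a_j).$$

The server evaluates $\tilde Q_i,\tilde T_i$ at these estimates and obtains $\hat Q_i,\hat T_i$. It sends $\tau\hat Q_i^\top$ in the last round and $\tau^{-1}\hat T_i$ as the final matrix. By (2), the output converges pointwise to $C_iq_E(K_i)\tilde Q_i\tilde T_i$.

It remains to dominate the output. The gradient has norm at most a constant times $(\|C\|+\|\theta\|^2)\|\theta\|$, and Adam's denominator is at least $\kappa$. Induction over the finitely many steps bounds $\|B_i\|/\tau$ by a polynomial in $\|C_i\|$, uniformly for $\tau\le1$. Since $\|\hat T_i\|\le b$, dominated convergence gives convergence in $L^2$. ∎

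### A.4 Proof of Theorem 3

We use a standard fact and include its proof.

**Lemma 2.** *Let $\mathcal M$ be a closed subset of a Euclidean space. Let $\mathcal M'$ be the set of points near which it is a smooth $p$-dimensional submanifold. Observe $Z=\mu+\varepsilon N$ with $N$ standard Gaussian.*

(i) *A nearest point of $\mathcal M$ to $Z$ has mean squared error $(p+o(1))\varepsilon^2$, uniformly for $\mu$ in compact subsets of $\mathcal M'$.*

(ii) *The minimax mean squared error over a nonempty relatively open subset of $\mathcal M'$ is at least $(p-o(1))\varepsilon^2$.*

*Proof.* The error in (i) is at most $2\varepsilon\|N\|$. Near $\mathcal M'$ the nearest-point map is smooth, and its derivative at $\mu$ is the orthogonal projection onto the tangent space. Dominated convergence proves (i).

For (ii), write the manifold locally as a graph $(x,h(x))$ over a tangent space, with $\|Dh\|^2\le\delta$. Put a smooth, compactly supported product prior on $x$ with finite Fisher information $J$ per coordinate. The van Trees inequality bounds each coordinate's Bayes error below by the reciprocal of the sum of the data and prior Fisher informations (Gill and Levit, 1995). The total error is thus at least $p/((1+\delta)\varepsilon^{-2}+J)$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

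Identify a tuple $(\Delta_i)_i$ with $(\Delta_iS_i^{1/2})_i$. This linear bijection preserves dimensions, and $mR$ becomes the mean squared error for the observation $(Z_i)_i$.

**First two rows.** These procedures are nearest-point estimators. The first projects onto tuples of matrices of rank at most $r$, of dimension $mD$. The second projects onto tuples whose vertical stack has rank at most $r$, of dimension $r(mk+d-r)$. Apply Lemma 2(i).

**Last two rows.** Consider the closed set

$$\mathcal M_G=\{(\Delta_i)_i:\ \operatorname{rank}\Delta_1\le r,\ \ \Delta_i\in G\Delta_1\text{ for all }i\}.$$

For $G=O(k)$, the orbits are the fibers of $\Delta\mapsto\Delta^\top\Delta$. On rank-$r$ matrices, this map is a submersion onto the positive semidefinite matrices of rank $r$, because it is $GL(d)$-equivariant and $GL(d)$ acts transitively on the image. The image has dimension $dr-\binom r2=D-D_0$. Hence the rank-$r$ part of $\mathcal M_G$ is a fiber product of submersions, and so a submanifold of dimension $mD_0+D-D_0$.

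For $G=\mathcal P(k)$, the set $\mathcal M_G$ is a finite union of closed sheets $\{(\Delta,g_2\Delta,\dots,g_m\Delta)\}$. Each $\Delta\in\mathcal K$ has trivial stabilizer, so $(\Delta,\dots,\Delta)$ lies on exactly one sheet. The local dimension there is $D$.

For the lower bound in the third row, Lemma 1 shows that the risk at any point of $\mathcal M_{O(k)}$ equals the risk at the common target $\Delta_1$. Apply Lemma 2(ii) to the points with $\Delta_1$ in the interior of $\mathcal K$. For the lower bound in the fourth row, apply it to $\mathcal M_{\{I\}}$, which has dimension $D$.

For the upper bounds, let $F$ be the nearest-point estimator onto $\mathcal M_G$. Set it to zero on the invariant null set where the nearest point is not unique. It is a $G$-rule of at most linear growth, and Lemma 2(i) gives it the stated risk.

Let $\mathbb P$ make the entries of all $Z_i$ independent $N(0,2\varepsilon^2)$. The true density is at most $c_\varepsilon$ times that of $\mathbb P$, for some finite $c_\varepsilon$ and all $\Delta\in\mathcal K$. Theorem 2 with $\delta=\varepsilon^3/c_\varepsilon$ gives a single server whose outputs are within $o(\varepsilon)$ of $F$ in $L^2$, uniformly on $\mathcal K$. ∎

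### A.5 Proof of Theorem 4

Let $\omega$ be the $\mathcal P(k)$-orbit of $\Xi$. For $s\ge0$, put $U_s=\sqrt s\,\Xi+N$ with $N$ an independent standard Gaussian matrix. Define

$$e(s)=\mathbb E\|\Xi-\mathbb E[\Xi\mid U_s,\omega]\|_F^2,\qquad\phi_s=\frac{(1+s)e(s)}{kr},\qquad\phi=\phi_\lambda .$$

The function $e$ is nonincreasing. Ignoring $\omega$ shows that $\phi_s\le1$.

**Part (a).** For $O(k)$, use $k_j\ge k-r-1$ and $\mathbb E\operatorname{tr}(\Xi^\top\Xi)^{-1}=r/(k-r-1)$. Theorem 1 and convexity of $1/x$ give

$$\mathbb ER_i\ge\frac{r^2}{\mathbb E\sum_{j\le r}\big(s_j^{-2}+(k_j\varepsilon^2)^{-1}\big)}\ge r(k-r-1)\varepsilon^2\frac\lambda{1+\lambda}.$$

For $\mathcal P(k)$, fix $\Delta$ and the server. By Lemma 1 and sufficiency, $R_i$ is at least the Bayes risk $b(\Delta)$ of estimating $g\Delta$ from $g\Delta+\varepsilon N_i$, where $\Delta$ is known and $g$ is uniform on $\mathcal P(k)$. The components orthogonal to $V$ are pure noise, and $\Xi$ is uniform on its orbit given $\omega$. Therefore

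$$\mathbb Eb(\Delta)=\varepsilon^2\lambda e(\lambda)=\phi R_0 .$$

**Part (b).** Consider observations $Z_i'=g_i\Delta+\varepsilon N_i$ with independent uniform $g_i\in\mathcal P(k)$. Let $\bar F_i=\mathbb E[g_i\Delta\mid Z_1',\dots,Z_m']$. Bayes' formula shows that these functions are equivariant. Let $F_i$ be a best rank-$r$ approximation of $\bar F_i$, with ties broken using only $\bar F_i^\top\bar F_i$. Then $F$ is a square-integrable $G$-rule. Its risk is the same in this model as in the original one, and the same for every client.

Given the orbit $G\Delta$, the pairs $(g_i\Delta,Z_i')$ are i.i.d. The law of $Z_i'$ determines the orbit, since Gaussian convolution is injective. The infinite sequence of observations therefore determines $G\Delta$ almost surely. Martingale convergence gives

$$\bar F_1\to F_\infty:=\mathbb E[g_1\Delta\mid Z_1',G\Delta]\qquad\text{in }L^2\text{ as }m\to\infty .$$

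The rows of $F_\infty$ lie in the row space of $\Delta$, so its rank is at most $r$. Hence $\|F_1-F_\infty\|_F\le2\|\bar F_1-F_\infty\|_F$, and the risk of $F$ tends to $\mathbb Eb(\Delta)$. Apply Theorem 2 with the marginal law of the data.

**An information bound.** Let $\xi_j$ and $z_j$ be the rows of $\Xi$ and $U_s$. Put

$$\imath(\xi;z)=\log\frac{p(z\mid\xi)}{p(z)},\qquad\imath=\imath(\xi_1;z_1),\qquad J_s=\frac r2\log(1+s),\qquad a=\frac1{2\sqrt r}.$$

We have $\imath-J_s=\frac12\big(\|z_1\|^2/(1+s)-\|z_1-\sqrt s\,\xi_1\|^2\big)$. Factoring the differences of squares gives

$$\imath-J_s\ \overset{d}{=}\ \sqrt{\frac s{1+s}}\sum_{l=1}^r\zeta_l\zeta_l', \tag{5}$$

with independent standard normal $\zeta_l,\zeta_l'$. Consequently

$$\mathbb Ee^{\pm a(\imath-J_s)}\le(1-a^2)^{-r/2}\le(3/4)^{-1/2}<1.2 . \tag{6}$$

In a Gaussian channel with a square-integrable input, the derivative of the mutual information in $s$ is half the minimum mean squared error (Guo, Shamai and Verdú, 2005). Applying this with and without conditioning on $\omega$ gives

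$$\mathrm I(\omega;U_s)=\frac12\int_0^s\Big(\frac{kr}{1+u}-e(u)\Big)\,du . \tag{7}$$

Let $\omega_j$ be the multiset $\{\xi_1,\dots,\xi_j\}$. The pair $(\omega,z_{>j})$ is a function of $\omega_j$ and of variables independent of $(\omega_j,z_j)$. The chain rule therefore gives $\mathrm I(\omega;U_s)\le\sum_j\mathrm I(\omega_j;z_j)$.

Given $\omega_j$, the density of $z_j$ is $\frac1j\sum_{l\le j}p(\cdot\mid\xi_l)$. For $l\ne j$, the conditional mean of $e^{\imath(\xi_l;z_j)}$ given $(\xi_j,z_j)$ is one. Jensen's inequality, used as in the soft-covering argument of Hou and Kramer (2013), yields

$$\mathrm I(\omega;U_s)\le\sum_{j=1}^k\mathbb E\log\Big(\frac1j\sum_{l\le j}e^{\imath(\xi_l;z_j)}\Big)\le\sum_{j=1}^k\mathbb E\log\Big(1+\frac{e^\imath}j\Big). \tag{8}$$

**Part (c), lower bound.** Use $\log(1+x)\le x^a/a$ and $\sum_{j\le k}j^{-a}\le2k^{1-a}$. Then (6) and (8) give

$$\mathrm I(\omega;U_s)\le4.8\,k\sqrt r\,e^{a(J_s-\log k)} .$$

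Put $\delta=1-\phi$ and $h=a\delta\le\delta/2$. Choose $s$ with $1+s=(1+\lambda)e^h$. The integrand in (7) is nonnegative, and $e(u)\le e(\lambda)$ for $u\ge\lambda$. Using $e^h-1\le h+h^2$,

$$\mathrm I(\omega;U_s)\ge\frac{kr}2\big(h-(1-\delta)(e^h-1)\big)\ge\frac{kr\delta h}4=\frac{k\sqrt r\,\delta^2}8 .$$

Since $a(J_s-\log k)=-t/2+\delta/8$, we obtain $\delta^2\le38.4\,e^{1/8}e^{-t/2}\le49e^{-t/2}$.

**Part (c), upper bound.** We may assume $t\le0$. Take $s=\lambda$. The orbit $\omega$ reveals the codebook $\mathcal B=\{\pm\xi_1,\dots,\pm\xi_k\}$. Decode $\xi_1$ from $z_1$ by maximum likelihood over $\mathcal B$, and put $T=\log k-t\sqrt r/2$. An error requires one of three events.

- We have $\imath\le T$. By (6), this has probability at most $1.2e^{t/4}$.
- Some $\pm\xi_l$ with $l\ne1$ has $\imath(\pm\xi_l;z_1)>T$. By Markov's inequality, this has probability at most $2ke^{-T}\le2e^{t/4}$.
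- We have $\langle\xi_1,z_1\rangle\le0$. This has probability at most $\mathbb Ee^{-\lambda\|\xi_1\|^2/2}=e^{-J_\lambda}\le e^{t/4}$.

Let $\xi'$ be a conditionally independent copy of $\xi_1$ given $(z_1,\mathcal B)$. Comparing both with the decoder gives $\Pr(\xi'\ne\xi_1)\le8.4e^{t/4}$.

Put $\hat z=\sqrt s\,z_1/(1+s)$ and $w=\xi_1-\hat z\sim N(0,I_r/(1+s))$. By exchangeability of $\xi_1,\xi'$ and the Cauchy–Schwarz inequality,

$$\frac{e(\lambda)}k\le\frac12\mathbb E\|\xi_1-\xi'\|^2\le2\,\mathbb E\big[\|w\|^2\mathbf 1_{\xi'\ne\xi_1}\big]\le\frac{2\sqrt3\,r}{1+\lambda}\sqrt{8.4}\;e^{t/8}.$$

Hence $\phi\le11e^{t/8}$.

**Part (d).** Put $\rho=\sqrt{\lambda/(1+\lambda)}$, and define $s(x)$ by $J_{s(x)}=\log k-x\sqrt r$. Then $s(t)=\lambda$, and $s(x)\to\lambda$ uniformly for bounded $x$. We first show that

$$\limsup\phi_{s(x_r)}\le\Phi(x/\rho)\qquad\text{whenever }x_r\to x . \tag{9}$$

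This is the usual normal approximation for threshold decoding (see Polyanskiy et al., 2010). At $s=s(x_r)$, list the codewords $c\in\mathcal B$ that satisfy

$$\imath(c;z_1)>\log k+r^{1/4},\qquad\langle c,z_1\rangle>0,\qquad\|c-\hat z\|^2\le2r .$$

Output a listed codeword if there is one, and output $\hat z$ otherwise. As in part (c), a wrong codeword is listed with probability at most $2e^{-r^{1/4}}+e^{-J_s}\to0$.

By (5), the central limit theorem and the law of large numbers, the probability that $\xi_1$ is unlisted tends to $\Phi(x/\rho)$. The error norm is always at most $\|w\|+\sqrt{2r}$, and $\|w\|^2/r\to1/(1+\lambda)$ in $L^2$. This proves (9).

Taking $x_r=t$ gives the upper limit in (d). For the lower limit, fix $x<t_0$. We have

$$\log(1+e^\imath/j)\le\log2+\log(k/j)+(\imath-\log k)_+,\qquad\sum_{j\le k}\log(k/j)\le k .$$

Changing variables in (7) and applying (8) therefore gives

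$$\int_x^{(\log k)/\sqrt r}\big(1-\phi_{s(y)}\big)\,dy\ \le\ \frac{2+\mathbb E(\imath-\log k)_+}{\sqrt r}\ \longrightarrow\ \int_x^\infty\big(1-\Phi(y/\rho)\big)\,dy .$$

Here $\imath$ is taken at $s(x)$. The limit follows from (5), the central limit theorem and the bounded variance of $\imath/\sqrt r$.

The upper endpoint on the left tends to infinity. By (9) and Fatou's lemma on $[t_0,\infty)$,

$$\limsup\int_x^{t_0}\big(1-\phi_{s(y)}\big)\,dy\le\int_x^{t_0}\big(1-\Phi(y/\rho)\big)\,dy .$$

For $x\le y\le t$, monotonicity of $e$ gives $\phi_{s(y)}\le\phi+o(1)$ uniformly. Since $t\to t_0$, it follows that $\liminf\phi\ge\Phi(x/\rho)$. Letting $x\uparrow t_0$ completes the proof. ∎
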